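# Optimal Matroidal Approximations of Knapsack Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vries and Vohra (2019) gave two knapsack instances on which the substitutability index $\rho$, the guarantee of Milgrom's inner matroid heuristic, exceeds the guarantee $q$ of the greedy algorithm. We show that $\rho\ge q$ for every knapsack, and we find a best inner matroid in polynomial time. The advantage is exponential once no item nearly fills the knapsack. For example, $\rho\ge 1/(2+3\ln(1/q))$ if no item exceeds half the capacity. We determine the asymptotically sharp constants and extend the bound to several constraints. We also determine all attainable pairs $(q,\rho)$, for knapsacks and for arbitrary independence systems.

## 1. Introduction

Let $E=[n]=\{1,\dots,n\}$. A nonempty family $\mathcal I\subseteq 2^E$ that is closed under taking subsets is an *independence system*, and its members are *independent*. The maximal independent subsets of $F\subseteq E$ are the *bases* of $F$. Given weights $v\in\mathbb R_+^E$, one seeks an independent set $S$ maximizing $v(S)=\sum_{e\in S}v_e$. We assume throughout that all singletons are independent. In a *knapsack system* each item $e$ has a size $w_e\ge0$, and $S$ is independent if $w(S)$ is at most the capacity. The capacity is $1$ unless stated otherwise.

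The heuristic of Milgrom [11] fixes a matroid contained in $\mathcal I$ before the weights are known, and then optimizes over that matroid. Write $\rho(\mathcal I)$ for its best guarantee when nothing is known about the location of the optimum, and $q(\mathcal I)$ for the guarantee of the greedy algorithm. De Vries and Vohra [4, Theorems 9 and 10] proved that $\rho>q$ is possible. Their examples are knapsack systems with $(q,\rho)=(2/5,1/2)$ and $(3/7,2/3)$. We know of no later improvement.

We replace these examples by results for whole classes.

- Every knapsack system satisfies $\rho\ge q$. A best inner matroid can be written down explicitly, and no deterministic algorithm that sees only the order of the weights has a better guarantee (Theorem 4).
- If all sizes are at most $\alpha<1$, then
$$\rho\ \ge\ (1-o(1))\,\frac{1-\alpha}{1+\ln(1/q)}$$
as $\alpha\to0$ with $q$ fixed, or as $q\to0$ with $\alpha$ fixed. This is our main result (Theorem 8), and it is sharp in both limits (Theorem 9). With $d$ knapsack constraints one loses a factor $d$, which is necessary up to a factor $O(\log^2 d)$ (Theorem 10).
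- Apart from $(1,1)$, the pairs $(q,\rho)$ of knapsack systems are exactly the rational pairs with $0<q\le\rho<1$ (Theorem 6). Arbitrary systems attain all rational pairs in $(0,1)^2$ (Theorem 13). On $n\ge6$ elements, the largest value of $\rho/q$ is exactly $(n-1)/4$ (Theorem 11).

Related work is discussed in the last section. We begin with the facts about the greedy algorithm that we need.

## 2. Greedy Algorithm

The greedy algorithm scans $E$ in order of nonincreasing weight and accepts each element that keeps the accepted set independent. The elements it accepts from any initial segment of the order form a basis of that segment.

**Definition 1.** For $F\subseteq E$, let $r(F)$ and $l(F)$ be the largest and the smallest cardinality of a basis of $F$. The *rank quotient* is
$$q(\mathcal I)=\min_{\emptyset\ne F\subseteq E}\frac{l(F)}{r(F)}.$$

The matroids are exactly the systems with $q(\mathcal I)=1$. We use the augmentation property and the submodularity of matroid rank freely; see [12].

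**Definition 2.** An *ordinal algorithm* for $\mathcal I$ assigns an independent set $A(\pi)$ to each linear order $\pi$ of $E$. It has *guarantee* $\lambda$ if $v(A(\pi))\ge\lambda\max_{S\in\mathcal I}v(S)$ whenever $v\ge 0$ is nonincreasing along $\pi$.

An ordinal algorithm may depend on $\mathcal I$ in any way, and its running time is unrestricted.

**Theorem 1** ([8, 10]). *The greedy algorithm has guarantee $q(\mathcal I)$, and no larger one.*

*Remark.* Suppose that all sets of at most $m$ elements are independent, where $m\le r(E)$. Then a basis of $F$ either equals $F$ or has at least $m$ elements. Hence
$$q(\mathcal I)\ge m/r(E).\tag{1}$$

## 3. Best Inner Matroid

A matroid $\mathcal M\subseteq\mathcal I$ on $E$ is an *inner matroid*. Denote its rank function by $r_{\mathcal M}$. For a family $\mathcal O\subseteq\mathcal I$ of candidate optima, Milgrom's *substitutability index* is
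$$\rho^M(\mathcal I,\mathcal O)=\max_{\mathcal M\text{ inner}}\ \min_{S\in\mathcal O\setminus\{\emptyset\}}\frac{r_{\mathcal M}(S)}{|S|}.$$
We study the zero knowledge case $\mathcal O=\mathcal I$. There we call the minimum the *quality* of $\mathcal M$ and write $\rho(\mathcal I)=\rho^M(\mathcal I,\mathcal I)$. Both $q$ and $\rho$ are positive rationals, and each equals $1$ exactly when $\mathcal I$ is a matroid.

**Theorem 2** ([11]; see also [4, Theorem 8]). *The greedy algorithm run on an inner matroid of quality $\lambda$ is an ordinal algorithm for $\mathcal I$ with guarantee $\lambda$.*

For nonnegative integers $b_1,\dots,b_n$ and $b_0=0$, the family
$$\mathcal N(b)=\{S\subseteq E:\ |S\cap[k]|\le b_k\text{ for all }k\}$$
is a matroid, known as a *nested* matroid. Indeed, let $I,J\in\mathcal N(b)$ with $|I|<|J|$, and let $k\ge 0$ be the largest index with $|I\cap[k]|=b_k$. Then $J\setminus I$ has an element larger than $k$, and it can be added to $I$.

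Put $r_k=r([k])$, so that $r_0=0$ and $r_k-r_{k-1}\in\{0,1\}$. For $0<\lambda\le1$ define
$$\mathcal M_\lambda=\mathcal N\big((\lceil\lambda r_k\rceil)_k\big),\qquad B_\lambda=\{k:\ \lceil\lambda r_k\rceil>\lceil\lambda r_{k-1}\rceil\}.$$
Note that $|B_\lambda\cap[k]|=\lceil\lambda r_k\rceil$.

**Lemma 3.** *Every $S\in\mathcal I$ has rank at least $\lambda|S|$ in $\mathcal M_\lambda$.*

*Proof.* Let $T$ consist of the last $\lceil\lambda|S|\rceil$ elements of $S$. For every $k$,
$$|T\cap[k]|=\max\{0,\ \lceil\lambda|S|\rceil-|S\setminus[k]|\}\le\lceil\lambda|S\cap[k]|\rceil\le\lceil\lambda r_k\rceil .$$
Hence $T\in\mathcal M_\lambda$. ∎

**Definition 3.** The system $\mathcal I$ is *shifted* if $(S\setminus\{i\})\cup\{j\}\in\mathcal I$ whenever $i\in S\in\mathcal I$, $j\notin S$ and $j>i$.

We always number the items of a knapsack so that $w_1\ge\dots\ge w_n$. This makes the system shifted. In a shifted system,
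$$B\in\mathcal I\ \text{ and }\ |S\cap[k]|\le|B\cap[k]|\text{ for all }k\quad\Longrightarrow\quad S\in\mathcal I.\tag{2}$$
To see this, note that the $i$-th element of $B$ is at most the $i$-th element of $S$. Keep the first $|S|$ elements of $B$ and replace them by those of $S$, starting with the last.

**Theorem 4.** *For a shifted system $\mathcal I$ and $0<\lambda\le1$, the following are equivalent:*

*(a) $\rho(\mathcal I)\ge\lambda$;*

*(b) some ordinal algorithm has guarantee $\lambda$;*

*(c) $B_\lambda\in\mathcal I$;*

*(d) $\mathcal M_\lambda\subseteq\mathcal I$.*

*In particular, $\rho(\mathcal I)\ge q(\mathcal I)$. A best inner matroid can be found in polynomial time with $n+O(\log n)$ calls to an independence oracle.*

*Proof.* Theorem 2 shows that (a) implies (b).

Assume (b), and let $B\in\mathcal I$ be the output for the order $1,\dots,n$. The indicator vector of $[k]$ is nonincreasing along this order and has optimal value $r_k$. Thus $|B\cap[k]|\ge\lceil\lambda r_k\rceil$ for all $k$, and (2) gives (c). A second application of (2) shows that (c) implies (d). Lemma 3 shows that (d) implies (a).

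By Theorem 1, (b) holds for $\lambda=q(\mathcal I)$. Hence $\rho(\mathcal I)\ge q(\mathcal I)$.

By (2), $r_k=r_{k-1}+1$ if and only if the last $r_{k-1}+1$ elements of $[k]$ form an independent set. So $n$ oracle calls determine all $r_k$. The number $\rho(\mathcal I)$ is one of the fractions $a/b$ with $1\le a\le b\le n$, and binary search with test (c) finds it. The matroid $\mathcal M_{\rho(\mathcal I)}$ is a best inner matroid. ∎

## 4. Advantages over Greedy

We first show that, without an assumption on the sizes, nothing beyond $\rho\ge q$ can be said.

**Example 5.** Let $1\le\ell<s$ be integers and let $0<\theta\le1$. Take a knapsack of capacity $s$ with $n=s+1$ items. Item $1$ has size $s-\ell+1$, items $2,\dots,\ell$ have size $1$, and the others have size $\theta$.

The $\ell$ largest items fill the knapsack exactly, and $E\setminus\{1\}$ is independent. Together with (1), this gives $r_\ell=\ell$, $r_n=s$ and $q=\ell/s$.

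The set $B_\lambda$ has total size
$$(s-\ell+1)+(\lceil\lambda\ell\rceil-1)+\theta\,(\lceil\lambda s\rceil-\lceil\lambda\ell\rceil).$$
Theorem 4 therefore yields
$$\rho\ge\lambda\iff(1-\theta)\lceil\lambda\ell\rceil+\theta\lceil\lambda s\rceil\le\ell.\tag{3}$$

**Theorem 6.** *There is a knapsack system with $(q,\rho)=(x,y)$ if and only if either $x=y=1$, or $x,y$ are rational and $0<x\le y<1$.*

*Proof.* Necessity follows from Theorem 4, and equal sizes give the pair $(1,1)$. For the other pairs, choose $s$ so that $\ell=xs$, $y\ell$ and $ys$ are integers, and put
$$\theta=\frac{x(1-y)}{y(1-x)}\in(0,1].$$
Example 5 then has $q=x$. The inequality on the right of (3) is an equality for $\lambda=y$ and fails for every $\lambda>y$. So $\rho=y$. ∎

For $\ell=\theta=1$ the example has $\rho=q=1/s$, and one item fills the knapsack. We now show that excluding such items improves the guarantee exponentially.

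For $0<\alpha<1$ and $0<q\le1$, put $m=\lfloor1/\alpha\rfloor$, $L=\ln(1/q)$ and
$$\Lambda(\alpha,q)=1+L+\min\Big\{\frac Lm,\ 2+\ln(1+L)\Big\}.$$
This quantity is decreasing in $q$. Given sizes $w_e\in[0,\alpha]$ and $x>0$, let $E_x=\{e:w_e\ge x\}$. Then
$$w(S)=\int_0^\alpha|S\cap E_x|\,dx\qquad\text{for all }S\subseteq E.\tag{4}$$

**Lemma 7.** *A knapsack system with sizes at most $\alpha$ and rank quotient $q$ satisfies*
$$\int_0^\alpha r(E_x)\,dx\le\Lambda(\alpha,q).$$

*Proof.* Run the greedy algorithm in order of nonincreasing size, and let $G$ be its output. Define
$$g(x)=|G\cap E_x|,\qquad c(x)=1-\sum_{e\in G}\max\{w_e-x,0\}.$$
The function $c$ is continuous, piecewise linear and nondecreasing. It satisfies $c(0)\ge0$, $c(\alpha)=1$, and $c'=g$ except at finitely many points. For $x>0$ we have $c(x)=1-w(G\cap E_x)+xg(x)>0$.

Let $x_0$ be the least $x\ge0$ with $c(x)\ge q$. Since $G\cap E_x$ is a basis of $E_x$, we have $r(E_x)\le g(x)/q$. Either $x_0=0$ or $c(x_0)=q$, and in both cases
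$$\int_0^{x_0}r(E_x)\,dx\le\frac{c(x_0)-c(0)}q\le1,\qquad \int_{x_0}^\alpha\frac{g(x)}{c(x)}\,dx=\ln\frac1{c(x_0)}\le L.\tag{5}$$

It remains to compare $r(E_x)$ with $g(x)/c(x)$. If $E_x\subseteq G$, then $r(E_x)=g(x)\le g(x)/c(x)$. Otherwise, let $\sigma(x)$ be the smallest size of a rejected item in $E_x$.

**Claim.** *If $\sigma=\sigma(x)$ is defined, then $g(x)\ge g(\sigma)\ge m$, and*
$$\frac1\sigma\le\frac{g(\sigma)+1}{c(\sigma)},\qquad r(E_x)\le\frac1\sigma+g(x)-g(\sigma)\le\frac{g(x)+1}{c(x)}.\tag{6}$$

*Proof of claim.* An item of size $\sigma$ was rejected, so $w(G\cap E_\sigma)+\sigma>1$. This implies $(g(\sigma)+1)\alpha>1$, and hence $g(\sigma)\ge m$. It also implies $c(\sigma)<\sigma(g(\sigma)+1)$, which is the first inequality of (6).

At most $1/\sigma$ items of $E_\sigma$ fit together. All items of $E_x\setminus E_\sigma$ belong to $G$, so there are $g(x)-g(\sigma)$ of them. This proves the second inequality. The third follows from the first, because $c(x)\le c(\sigma)\le1$. ∎

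By the claim, $r(E_x)\le(1+1/m)\,g(x)/c(x)$ for all $x>0$. With (5), the integral in the lemma is at most $1+L+L/m$.

For the other bound we may assume $L>0$. Call the size $\sigma$ of a rejected item *early* if $\sigma\ge x_0$ and $g(\sigma)\le L$. If $x>x_0$ and $\sigma(x)$ is undefined or not early, then
$$r(E_x)\le\Big(1+\frac1L\Big)\frac{g(x)}{c(x)}.\tag{7}$$
So if no size is early, (5) bounds the integral by $L+2$.

Otherwise, let $\tau$ be the smallest early size. For $x_0<x\le\tau$, either $\sigma(x)=\tau$ or $\sigma(x)$ is not early. By (6) and (7), in both cases $r(E_x)\le 1/\tau+(1+1/L)\,g(x)/c(x)$. Therefore
$$\int_{x_0}^\tau r(E_x)\,dx\le1+\Big(1+\frac1L\Big)\int_{x_0}^\tau\frac{g(x)}{c(x)}\,dx.$$
For $x\ge\tau$ we use $r(E_x)\le1/x$ and the first inequality of (6):
$$\int_\tau^\alpha r(E_x)\,dx\le\ln\frac1\tau\le\ln\frac{1+L}{c(\tau)}=\ln(1+L)+\int_\tau^\alpha\frac{g(x)}{c(x)}\,dx.$$
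Adding these estimates and using (5), the whole integral is at most
$$2+\ln(1+L)+(1+1/L)L=3+L+\ln(1+L).\qquad∎$$

**Theorem 8.** *Let $\mathcal I$ be the intersection of $d$ knapsack systems in which all sizes are at most $\alpha<1$. Then*
$$\rho(\mathcal I)\ \ge\ \frac{1-\alpha}{d\,\Lambda(\alpha,q(\mathcal I))}.$$
*For rational data, a nested inner matroid of at least this quality can be found in polynomial time.*

*Proof.* Let $w_e$ be the largest of the $d$ sizes of item $e$, and number the items by nonincreasing $w_e$. Partition $E$ into $E^1,\dots,E^d$ by assigning each item to a constraint in which its size is $w_e$.

A subset $S$ of $E^j$ is independent if and only if $w(S)\le1$. So the restriction of $\mathcal I$ to a nonempty $E^j$ is a knapsack system, and its rank quotient is at least $q(\mathcal I)$. Lemma 7 gives
$$W:=\sum_{j=1}^d\int_0^\alpha r(E_x\cap E^j)\,dx\le d\,\Lambda(\alpha,q(\mathcal I)).$$

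Let $\lambda$ be the largest number in $(0,1]$ with $\lambda W\le1-\alpha$. It is at least the asserted bound. Put $b_k=\lceil\lambda\sum_jr([k]\cap E^j)\rceil$. Every $E_x$ is an initial segment of $E$, so (4) shows that each $S\in\mathcal N(b)$ satisfies
$$w(S)\le\int_0^\alpha\Big(1+\lambda\sum_jr(E_x\cap E^j)\Big)dx=\alpha+\lambda W\le1.$$
Thus $\mathcal N(b)$ is an inner matroid.

Since $r$ is subadditive, $\mathcal N(b)$ contains $\mathcal M_\lambda$. By Lemma 3 its quality is at least $\lambda$. All ranks used here are ranks of initial segments of single knapsacks, and they are computed as in Theorem 4. ∎

*Remark.* For one constraint and $\alpha=1/2$, the theorem gives
$$\rho\ge\frac1{2+3\ln(1/q)}.$$
For one constraint and general $\alpha$, the inequality $1+1/m\le1/(1-\alpha)$ gives $\rho\ge(1-\alpha)^2/(1+\ln(1/q))$. The function $q(1+\ln(1/q))$ is increasing and smaller than $1$ on $(0,1)$. So for each $q_1<1$, the strict inequality $\rho>q$ holds for *every* knapsack with $q\le q_1$ whose items are small enough in terms of $q_1$.

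Next we show that the bound is sharp. Let $R_d(\alpha,q_0)$ be the infimum of $\rho(\mathcal I)$ over all intersections of $d$ knapsack systems with sizes at most $\alpha$ and with $q(\mathcal I)\ge q_0$.

**Theorem 9.** *For fixed $q_0\in(0,1)$ and for fixed $\alpha\in(0,1)$, respectively,*
$$\lim_{\alpha\to0}R_1(\alpha,q_0)=\frac1{1+\ln(1/q_0)},\qquad\lim_{q_0\to0}R_1(\alpha,q_0)\,\ln\frac1{q_0}=1-\alpha.$$

*Proof.* The lower bounds follow from Theorem 8.

For the upper bounds, let $s=\lfloor m/q_0\rfloor$, and let $p$ be an integer with $1/\alpha\le p\le s$. Take one item of size $\alpha$ and, for each $j=p,\dots,s$, take $j$ items of size $1/j$. This system has rank $s$, so (1) gives $q\ge m/s\ge q_0$.

For $p\le j\le s$ and $x\le1/j$ we have $r(E_x)\ge j$. Hence
$$\int_0^{1/p}r(E_x)\,dx\ge1+\sum_{j=p}^{s-1}j\Big(\frac1j-\frac1{j+1}\Big)\ge1+\ln\frac{s+1}{p+1}.$$
By Theorem 4 the set $B_\rho$ is independent. So (4) gives
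$$1\ge w(B_\rho)=\int_0^\alpha\lceil\rho\,r(E_x)\rceil\,dx\ge\alpha-\frac1p+\rho\Big(1+\ln\frac{s+1}{p+1}\Big).$$
As $\alpha\to0$, take $p=\lceil1/\alpha\rceil$. Then $(s+1)/(p+1)\to1/q_0$, which proves the first limit. As $q_0\to0$, take $p=\lceil\ln s\rceil$. Then $p\to\infty$ and $\ln\frac{s+1}{p+1}\sim\ln(1/q_0)$, which proves the second. ∎

*Remark.* The second example of [4] was designed to beat the guarantee $1/2$ of the classical knapsack heuristic based on value per unit size. Theorem 9 locates the threshold for this effect. If $q_0>1/e$, then $\rho>1/2$ for all knapsacks with $q\ge q_0$ and sufficiently small items. This fails for every $q_0<1/e$.

The dependence on $d$ in Theorem 8 is also nearly best possible, even if inner matroids that are not nested are allowed.

**Theorem 10.** *For $d\ge4$, $0<q_0\le d^{-2}$ and $0<\alpha<1$,*
$$R_d(\alpha,q_0)\le\frac{24\,(\log_2d)^2}{d\,\log_2(1/q_0)}.$$

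*Proof.* Let $k\ge2$ be the largest integer with $k2^{k-1}\le d$. Put $D=2^{k-1}$ and $h=1+\lfloor\log_2(1/(q_0D))\rfloor$. Then
$$k\le\log_2d,\qquad d\le3kD,\qquad h\ge\tfrac12\log_2(1/q_0).$$
So it suffices to construct a system with $kD$ constraints, $q\ge q_0$ and $\rho\le4k/(Dh)$.

Index the constraints by $(i,a)\in[k]\times\mathbb Z_D$. For $t=0,\dots,h-1$ put $n_t=2^t\lceil1/\alpha\rceil$. For each *level* $t$ and each *type* $z\in\mathbb Z_D^k$, create $n_t$ items. They have size $1/n_t$ in the constraints $(1,z_1),\dots,(k,z_k)$ and size $0$ in the others.

Any $n_0$ items are independent. Summing the constraints $(1,a)$ over $a$ shows $r(E)\le Dn_{h-1}$. By (1), $q\ge1/(2^{h-1}D)\ge q_0$.

Let $f$ be the rank function of any inner matroid, and let $A^t_{i,a}$ be the set of items of level $t$ whose type has $z_i=a$. Run the greedy algorithm on the matroid in order of nonincreasing size in constraint $(i,a)$. For $1/(2n_t)<x\le1/n_t$, its output contains at least $f(A^t_{i,a})$ items of size at least $x$. The output satisfies the constraint, so (4) gives
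$$\sum_t\frac{f(A^t_{i,a})}{2n_t}\le1.$$
Summing over $(i,a)$, we find a level $t$ with
$$\frac1D\sum_{i,a}f(A^t_{i,a})\le\frac{2kn_t}h=:\beta.$$

Fix this level and drop the superscript. Choose $y,z\in\mathbb Z_D^k$ independently and uniformly at random, and put
$$X_i=\bigcup_{j\le i}A_{j,y_j},\qquad Z_i=\bigcap_{j\le i}A_{j,z_j}.$$
Then $\mathbb Ef(X_k)\le\beta$ and $\mathbb Ef(Z_1)\le\beta$. Write $f(Z\mid X)=f(Z\cup X)-f(X)$. By submodularity, this is nonincreasing in $X$.

**Claim.** *For $2\le i\le k$ we have $2\,\mathbb Ef(Z_i\mid X_i)\le\mathbb Ef(Z_{i-1}\mid X_{i-1})$.*

*Proof of claim.* Let $Z'=Z_{i-1}\cap A_{i,y_i}$. Given the first $i-1$ coordinates of $y$ and $z$, the sets $Z'$ and $Z_i$ have the same distribution. Hence
$$\mathbb Ef(Z_i\mid X_i)\le\mathbb Ef(Z_i\mid X_{i-1})=\mathbb Ef(Z'\mid X_{i-1}).$$
Since $X_{i-1}\cup Z'\subseteq X_i$, we also have
$$\mathbb Ef(Z_i\mid X_i)\le\mathbb Ef(Z_i\mid X_{i-1}\cup Z').$$
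The two right-hand sides add up to $\mathbb Ef(Z_i\cup Z'\mid X_{i-1})$, and $Z_i\cup Z'\subseteq Z_{i-1}$. ∎

It follows that $\mathbb Ef(Z_k\mid X_k)\le\beta/D$. Here $Z_k$ is the set of items of level $t$ and type $z$.

Let $S$ consist of all items of level $t$ with one of the $D$ types $z+(a,\dots,a)$, $a\in\mathbb Z_D$. Each constraint is used by exactly one of these types. So $S$ is independent, and $|S|=Dn_t$. Each of these types is uniformly distributed and independent of $y$. By submodularity,
$$\mathbb Ef(S)\le\mathbb Ef(X_k)+D\,\mathbb Ef(Z_k\mid X_k)\le2\beta.$$
The quality of the matroid is therefore at most $2\beta/(Dn_t)=4k/(Dh)$. ∎

## 5. Arbitrary Independence Systems

We now drop the knapsack structure. On a ground set of given cardinality, Example 5 already shows the largest possible advantage.

**Theorem 11.** *If an independence system on $n$ elements has $\rho>q$, then $q(1-\rho)\ge1/(n-1)$. Consequently,*
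$$\frac\rho q\le\frac{n-1}4\qquad\text{and}\qquad\rho-q\le1-\frac2{\sqrt{n-1}}.$$
*Knapsack systems attain the first of these two bounds for every $n\ge6$, and the second for every $n=\ell^2+1$ with $\ell\ge3$.*

*Proof.* Choose a set $F$ with bases $B$ and $J$ such that $q=|B|/|J|$. Since $q<1$, the set $E$ is dependent, so $|J|\le n-1$.

Let $\mathcal M$ be a best inner matroid. If $B\in\mathcal M$, then $B$ is also a basis of $F$ in $\mathcal M$. This gives $r_{\mathcal M}(J)\le|B|$ and $\rho\le q$, a contradiction. So $r_{\mathcal M}(B)\le|B|-1$, and $1-\rho\ge1/|B|$. Therefore $q(1-\rho)\ge1/|J|\ge1/(n-1)$.

The two consequences follow from $\rho(1-\rho)\le1/4$ and from $q+(1-\rho)\ge2\sqrt{q(1-\rho)}$.

For equality, take Example 5 with $s=n-1$ and $\theta=1/s$. It has $q=\ell/(n-1)$, and (3) gives $\rho\ge1-1/\ell$. The choices $\ell=2$ and $\ell=\sqrt{n-1}$ attain the two bounds. ∎

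In the opposite direction, the greedy algorithm can be almost optimal while every inner matroid is poor.

**Lemma 12.** *For all integers $1\le a<b$ and $k\ge2$, there is an independence system with $q\ge1-1/k$ and $\rho=a/b$.*

*Proof.* Define $c_i=b\,(b+c_1+\dots+c_{i-1})$ for $i=1,\dots,k$. Start with a set $P$ of $b$ elements. For each $(a+1)$-element set $X\subseteq P$, create $kc_k$ *rows* with label $X$. Each row consists of $k$ new elements, one in each of the *columns* $Y_1,\dots,Y_k$.

Let $\mathcal P$ be the partition matroid of all sets with at most $c_i$ elements in $Y_i$ for each $i$, with no restriction on $P$. Call the union of a row and its label a *forbidden set*. Let $\mathcal I$ consist of the members of $\mathcal P$ that contain no forbidden set.

Let $B$ be a basis of $F$ in $\mathcal I$. Each $e\in F\setminus B$ is spanned by $B$ in $\mathcal P$, or is the only element of some forbidden set missing from $B$. In the second case, $B$ contains at least $k-1$ elements of the corresponding row. The rows are disjoint, so there are at most $|B|/(k-1)$ elements of the second kind. Thus
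$$r(F)\le r_{\mathcal P}(F)\le|B|+\frac{|B|}{k-1},$$
and $q\ge1-1/k$.

The members of $\mathcal P$ with at most $a$ elements in $P$ form an inner matroid of quality $a/b$.

Suppose that an inner matroid $\mathcal M$ has larger quality. Since $P\in\mathcal I$, some $(a+1)$-element set $X\subseteq P$ belongs to $\mathcal M$. Forbidden sets are dependent in $\mathcal M$. So each row with label $X$ has an element that is spanned in $\mathcal M$ by $X$ and the earlier elements of that row.

There are $kc_k$ such rows. Hence, for some $i$, there is a set $S\subseteq Y_i$ of $c_i$ elements that is spanned by $P\cup Y_1\cup\dots\cup Y_{i-1}$. Now $S\in\mathcal I$, whereas $\mathcal M\subseteq\mathcal P$ gives
$$r_{\mathcal M}(S)\le b+c_1+\dots+c_{i-1}=|S|/b.$$
So $\mathcal M$ has quality at most $1/b\le a/b$, a contradiction. ∎

**Theorem 13.** *There is an independence system with $(q,\rho)=(x,y)$ if and only if either $x=y=1$, or $x$ and $y$ are rational numbers in $(0,1)$.*

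*Proof.* Necessity was noted in Section 3, and any matroid gives $(1,1)$.

Given two systems on disjoint ground sets, their direct sum consists of the unions of an independent set from each. Its rank quotient is the smaller of the two rank quotients, because $l$ and $r$ are additive over the two parts. Its index $\rho$ is likewise the smaller of the two indices. Indeed, the direct sum of two inner matroids is an inner matroid with the smaller of the two qualities. Conversely, restricting an inner matroid to one part does not decrease its quality.

Now let $x,y\in(0,1)$ be rational. Theorem 6 gives a system with $q=x$ and $\rho=\max\{x,y\}$. Lemma 12 gives one with $q\ge x$ and $\rho=y$. Their direct sum has $(q,\rho)=(x,y)$. ∎

## 6. Discussion

For arbitrary independence systems, a good greedy guarantee and a good inner matroid are unrelated properties, by Theorem 13. For knapsack systems the inner matroid always has at least as good a guarantee. Theorem 4 also replaces the exponential-size integer program of [4] by a binary search on this class. The comparison is among algorithms that use only the order of the weights; with numerical weights the knapsack problem has approximation schemes. Ordinal algorithms for an online version of the knapsack problem are studied in [1].

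Matroids and knapsacks have been linked before. Wolsey [15] characterized the knapsack systems that are matroids, and Cerdeira and Barcia [3] gave a polynomial test. Klivans [9] characterized the shifted systems that are matroids. These results correspond to the case $\lambda=1$ of Theorem 4, and the comparison of sets by initial segments goes back to Gale [6]. Amado and Barcia [2] use matroids as relaxations of a knapsack. Gupta, Nagarajan and Ravi [7] cover a knapsack system by polynomially many partition matroids, each of which may slightly exceed the capacity. Milgrom's heuristic requires a single matroid that respects it. A logarithmic loss also appears for deferred-acceptance knapsack auctions [5], where it is measured against the size of the instance and not against the rank quotient.

Two of our arguments have relatives elsewhere. The rapidly growing capacities in Lemma 12 were suggested by the layered graphs of Pyber, Rödl and Szemerédi [13]. The claim in the proof of Theorem 10 is a rank analogue of conditioning arguments for entropy, as in [14].

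For small $q$, Theorems 8 and 10 leave a gap of order $\log^2d$ in the dependence on the number of constraints. We do not know the exact order.
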